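# Balancing Covariate Moments of Every Degree with $O((\log\log n)^2)$ Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear Gram-Schmidt Walk (GSW) design of Chen and Zhang (2026) divides a unit budget among the degrees of a polynomial feature map. Its variance bound for a degree is inversely proportional to that degree's share. We show that this trade-off is almost entirely avoidable. Take any $n$ covariate vectors in the Euclidean unit ball of $\mathbb R^d$ and a fixed robustness parameter. Then one design balances the moments of every degree with variance $O(\log^2(2+\min\{d,\log n\}))$ in each direction. The design satisfies the nonlinear GSW covariance bound for all feature weights at once, with the same robustness parameter and with this factor lost only in the balance term. In contrast, already for one covariate, nonlinear GSW with fixed weights can leave some moment with variance $\Omega(n)$. Even with a data-dependent kernel, its covariance bound cannot always certify $o(\log^2 n)$. Our theorem concerns existence and covariance. We do not prove subgaussian tails or a running-time bound.

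## 1. Introduction

In a randomized experiment, the assignment is drawn before any outcome is observed. An experimenter who wants to gain precision by balancing covariates must therefore decide in advance which functions of the covariates to balance. The GSW design of Harshaw et al. (2024), based on the walk of Bansal et al. (2019), balances linear functions while limiting the damage when outcomes are not linear.

Chen and Zhang (2026) extend this design to higher moments. They give the $k$th tensor power of the normalized covariates a weight $\alpha_k$, with $\sum_k\alpha_k\le1$. For a robustness parameter $\phi\in(0,1)$, the imbalance of the $k$th moment then has variance at most $1/((1-\phi)\alpha_k)$ in every direction.

**The feature weights are a bet on the outcomes.** For every choice of weights, this bound exceeds $D$ at some degree $k\le D$. Chen and Zhang characterize the best split between degrees one and two, but it depends on the unknown outcomes. This leads to our question: *must moments of different degrees compete for balance at all?*

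Weighted concatenation is the standard way to meet several balancing objectives with one signing. It also appears in work on coresets (Karnin & Liberty, 2019; Liberty et al., 2026), and we know of no better published bound for the present problem. Kallus (2018) optimizes balance for a given kernel. Cytrynbaum (2026) proves rates and lower bounds over smoothness classes. The closest analytic analogue of our result is the $O(\log d)$ weak-type bound of Spector and Stockdale (2026) for the heat maximal function, in which time plays the role of degree.

Our construction rounds the assignment in stages, from fine distance scales to coarse ones. All but three stages together contribute $O(1)$ to the variance at any given degree. Within one stage, it suffices to control $\mathrm{poly}(\min\{d,\log n\})$ degrees. A noncommutative maximal inequality controls these at a cost that is only the squared logarithm of their number.

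Our results, for fixed $\phi$, are as follows.

- **Design.** One design has variance $O(\log^2(2+\min\{d,\log n\}))$ at every degree. This is constant in bounded dimension and $O((\log\log n)^2)$ in all dimensions.
- **Estimation.** The design attains the ridge bound of Chen and Zhang for the best weights in hindsight, with this factor multiplying only the penalty.
- **Lower bounds.** Nonlinear GSW with fixed weights can have variance $\Omega(n)$. Its covariance bound loses $\Omega(\log^2n)$ in the worst case, however the kernel is chosen. If covariates are normalized coordinate by coordinate, there are instances on which every design has variance $\Omega(\log n)$.

**Roadmap.** Section 2 fixes notation. Section 3 describes one stage, and Section 4 assembles the design. Section 5 gives the estimation guarantee, and Section 6 gives the lower bounds. All proofs are in Appendix A.

## 2. Problem Setup

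**Units and estimator.** There are $n\ge2$ units with fixed covariates $x_i\in\mathbb R^d$ and fixed potential outcomes $a_i,b_i$. A *design* is a random $z\in\{\pm1\}^n$ with $\mathbb Ez=0$ whose law depends only on the covariates. The Horvitz-Thompson estimator $\hat\tau$ of the average treatment effect is unbiased, and
$$\operatorname{var}(\hat\tau)=n^{-2}\mu^\top\operatorname{Cov}(z)\mu,\qquad \mu_i=a_i+b_i .$$

**Moment balance.** A *kernel* is a real positive semidefinite (PSD) matrix. With $\xi=\max_i\|x_i\|>0$, put
$$K_k(i,j)=\xi^{-2k}\langle x_i,x_j\rangle^k,\qquad K_\alpha=\sum_{k\ge0}\alpha_kK_k .$$
We call $\alpha$ *admissible* if $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. Lemma 4.2 of Chen and Zhang states that GSW run on $K_\alpha$ satisfies
$$\operatorname{Cov}(z)\preceq(\phi I+(1-\phi)K_\alpha)^{-1}.\tag{1}$$

For PSD matrices $\Sigma$ and $K$, define
$$\operatorname{bal}(\Sigma,K)=\|K^{1/2}\Sigma K^{1/2}\|=\|\Sigma^{1/2}K\Sigma^{1/2}\|.$$
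This quantity is monotone, positively homogeneous and subadditive in each argument. The imbalance of the $k$th moment is
$$V_k=\operatorname{bal}(\operatorname{Cov}(z),K_k)=\Big\|\operatorname{Cov}\Big(\sum_iz_i(x_i/\xi)^{\otimes k}\Big)\Big\| .$$

**Lifting to a sphere.** Let $y_i=(x_i/\xi,\sqrt{1-\|x_i\|^2/\xi^2})$, a unit vector in $\mathbb R^{d+1}$, and let $G_k(i,j)=\langle y_i,y_j\rangle^k$. The Schur product theorem gives $K_k\preceq G_k$, so it suffices to balance the $G_k$.

Put $\rho(y,y')=\|y-y'\|/\sqrt2$ and $P(i,j)=1-\rho(y_i,y_j)$. The power series of $1-\sqrt{1-t}$ gives
$$P=\sum_{k\ge1}c_kG_k,\qquad c_k=\frac{\binom{2k}{k}}{(2k-1)4^k}\ge\frac1{4k^{3/2}}.\tag{2}$$

**Conventions.** We fix $\varepsilon\in(0,1/16]$ and put $\kappa=1/(1-8\varepsilon)\le2$. The letters $C,c$ denote positive absolute constants. Vectors in $\mathbb R^A$, for $A\subseteq[n]$, are extended by zeros. The symbol $\circ$ denotes the entrywise product, and $\operatorname{diag}\Sigma$ is the diagonal part of $\Sigma$. The *active set* of $z\in[-1,1]^n$ is $\{i:|z_i|<1\}$.

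## 3. Rounding One Scale at a Time

A stage moves only those units whose movement can be offset accurately by the others.

**Cores.** Let $\sigma>0$. A unit $i\in A$ is *$\sigma$-predictable from $A$* if some $u\in\mathbb R^A$ satisfies
$$u_i=1,\qquad\sum_ju_j=0,\qquad\|u\|^2+\sigma\,u^\top Pu\le1+\varepsilon .$$
The *$\sigma$-core* of $S$ is the union of all $A\subseteq S$ in which every unit is $\sigma$-predictable from $A$. Every unit of the core is predictable from the core, and the core can only shrink when $S$ shrinks. The $0$-core of $S$ is defined to be $S$.

**Dominated families.** Let $m\ge2$ be an integer and let $\lambda\ge1$. Consider a family $\mathcal F$ of at most $m$ kernels with diagonal entries at most $1$. We call it *$(m,\lambda)$-dominated* if, for every $A\subseteq[n]$, there are

- a subspace $\mathcal V\subseteq\mathbb R^A$ of codimension at most $\varepsilon|A|/m$, and
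- a kernel $Y$ on $A$ with diagonal entries at most $\lambda$,

such that $u^\top Ku\le u^\top Yu$ for all $u\in\mathcal V$ and $K\in\mathcal F$.

**Lemma 3.1 (One stage).** *Let $\mathcal F$ be $(m,\lambda)$-dominated, $\sigma\ge0$ and $z\in[-1,1]^n$. There is a mean-zero random vector $\Delta$, taking finitely many values and supported on the active set of $z$, with the following properties.*

1. *The point $z+\Delta$ lies in $[-1,1]^n$, and its active set has empty $\sigma$-core.*
2. *If $\sigma>0$, then $\sum_i\Delta_i=0$.*
3. *The matrix $\Sigma=\mathbb E\Delta\Delta^\top$ satisfies*
$$\Sigma\preceq\kappa\operatorname{diag}\Sigma,\qquad\sigma\operatorname{bal}(\Sigma,P)\le\frac4\varepsilon,\qquad\max_{K\in\mathcal F}\operatorname{bal}(\Sigma,K)\le\frac{C\lambda\log(1/\varepsilon)}{\varepsilon^2}.$$

The first inequality is the sub-isotropy condition of Bansal (2019). It is preserved under summation over stages, so robustness does not deteriorate with their number. The proof walks orthogonally to top eigenvectors, an idea used by Larsen (2019).

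Once the core is empty, the remaining units are nearly orthogonal at high degrees.

**Lemma 3.2.** *Suppose $\sigma>0$ and the $\sigma$-core of $S$ is empty. If $k\ge320\,\varepsilon^{-2}\sigma^2\min\{d,\log n\}$, then $u^\top G_ku\le(C/\varepsilon)\|u\|^2$ for all $u\in\mathbb R^S$.*

## 4. The All-Degree Design

### 4.1. Degrees in Arithmetic Progression

For integers $h,T\ge1$, let
$$\mathcal F(h,T)=\{G_{2ht+e}:0\le t<T,\ e\in\{0,1\}\}.$$
Adding these kernels gives a common upper bound with diagonal $2T$. After a few directions are discarded, a much smaller diagonal suffices.

**Lemma 4.1.** *The family $\mathcal F(h,T)$ is $(2T,\,C\log^2(T/\varepsilon))$-dominated.*

The proof treats entrywise multiplication by $G_h$ as a reversible Markov operator on matrices. It uses the dilation of Ricard (2008) and the noncommutative Doob inequality of Junge (2002).

### 4.2. Nearby Degrees

Let $\ell=\min\{d,\,4\lceil\log_3n\rceil^2\}$.

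**Lemma 4.2.** *For every $u\in\mathbb R^n$ and $k\ge1$, there is a closed interval $\mathcal I\subseteq[k,2k]$ of length $k/\ell$ such that*
$$u^\top G_ku\le2\,u^\top G_{k'}u+2\|u\|^2$$
*for all integers $k'\in\mathcal I$ with the parity of $k$. Consequently,*
$$G_k\preceq100\,\ell\sqrt k\,P+2I.\tag{3}$$

### 4.3. Combining the Stages

**Construction 1** (Staged design with top level $J$).

1. Set $R=\lceil18\ell/\varepsilon\rceil$, $T=R^8+1$ and $z=0$.
2. For $j=J,J-1,\dots,0,-1$:
   - Put $\sigma_j=R^j$ if $j\ge0$, and $\sigma_{-1}=0$. Put $h_j=R^{\max\{2j-4,0\}}$.
   - Draw $\Delta_j$ from Lemma 3.1, applied at $z$ with $\sigma_j$ and $\mathcal F(h_j,T)$.
   - Replace $z$ by $z+\Delta_j$.
3. Return $z\in\{\pm1\}^n$.

Our design is a limit point of these laws as $J\to\infty$. The next statement also allows a degree cap $D\in\{1,2,\dots,\infty\}$. Write
$$L=\log^2\big(2+\min\{D,d,\log n\}\big).$$

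**Theorem 4.3.** *For all covariates, every $\varepsilon\in(0,1/16]$ and every $D$, there is a design with*
$$\operatorname{Cov}(z)\preceq\frac{I}{1-8\varepsilon}\qquad\text{and}\qquad V_k\le C\varepsilon^{-3}L\quad\text{for all integers }0\le k\le D .$$

If only one $x_i$ is nonzero, every design has $V_k=1$ for $k\ge1$. For fixed $\varepsilon$, Theorem 4.3 is therefore worst-case optimal up to a constant in bounded dimension, and up to $O((\log\log n)^2)$ in general.

## 5. Finite-Sample Properties

**Theorem 5.1.** *Let $\phi\in(0,1)$ and $B=C(1-\phi)^{-4}L$. For all covariates and every $D$, there is one design such that*
$$\operatorname{Cov}(z)\preceq(\phi I+B^{-1}K_\alpha)^{-1}$$
*for every admissible $\alpha$ supported on degrees at most $D$.*

**Corollary 5.2.** *Under this design, every polynomial $f(x)=\sum_k\langle A_k,x^{\otimes k}\rangle$ of degree at most $D$ satisfies*
$$n\operatorname{var}(\hat\tau)\le\frac1{\phi n}\sum_i(\mu_i-f(x_i))^2+\frac Bn\Big(\sum_k\xi^k\|A_k\|_F\Big)^2 .$$

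Proposition 5.1 of Chen and Zhang has the same first term. Its penalty is
$$\frac1{(1-\phi)n}\sum_k\frac{\xi^{2k}\|A_k\|_F^2}{\alpha_k}.$$
The minimum of the sum over admissible $\alpha$ is $(\sum_k\xi^k\|A_k\|_F)^2$, and the minimizer depends on $f$. With $D=\infty$, our design thus competes with the best weights in hindsight, without a choice of weights or degree. Its dependence on $1-\phi$ is worse, and we have not optimized it.

## 6. Lower Bounds

A sharper analysis of nonlinear GSW cannot give Theorem 4.3.

**Proposition 6.1.** *Fix an admissible $\alpha$, a parameter $\phi\in(0,1)$ and an $n$ divisible by $4$. There are scalar covariates on which GSW run on $K_\alpha$ has $\sup_kV_k\ge n/144$.*

One could instead choose the kernel after seeing the covariates. Any normalized kernel turns (1) into a bound $\operatorname{Cov}(z)\preceq Q^{-1}$ with $Q_{ii}\le1$. This certifies $V_k\le B$ exactly when $\operatorname{bal}(Q^{-1},K_k)\le B$, that is, when $K_k\preceq BQ$.

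**Proposition 6.2.** *For every $n$, there are scalar covariates with the following property. If a kernel $Q$ has diagonal entries at most $1$ and $K_k\preceq BQ$ for all $k$, then $B\ge(\log n)^2/\pi^2$.*

This is a reduction to the known factorization-norm bound for prefix sums (see Matoušek et al., 2020). On both sets of examples, Theorem 4.3 gives $O(1)$.

The last bound applies to all designs. It shows that $\xi$ cannot be replaced in Theorem 4.3 by the largest absolute coordinate. It follows from a theorem of Franks (2018), which builds on Newman et al. (2012).

**Proposition 6.3.** *For infinitely many $n$, there are $x_1,\dots,x_n\in[0,1]^6$ such that every design has*
$$\operatorname{var}\Big(\sum_iz_i\,x_i(j)^k\Big)\ge c\log n$$
*for some coordinate $j$ and degree $k$.*

We do not know whether, under Euclidean normalization, $L$ can be replaced by an absolute constant.

## A. Missing Proofs

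### A.1. Missing Proofs in Section 3

*Proof of Lemma 3.1.*

**Reduction to fixed quadratic forms.** Let $\Omega$ be the set of vectors supported on the active set of $z$ that satisfy properties 1 and 2. It is compact, because the active set of a limit point is contained in the active sets of all nearby points.

The second-moment matrices of mean-zero laws on $\Omega$ therefore form a compact convex set. By Carathéodory's theorem, each is attained by a finitely supported mean-zero law.

Property 3 is a system of linear matrix inequalities in $\Sigma$. Fix PSD multipliers $M_0$, $W_P$ and $(W_K)_{K\in\mathcal F}$, and put
$$M_P=\sigma P^{1/2}W_PP^{1/2},\qquad M=\sum_KK^{1/2}W_KK^{1/2},\qquad w=\sum_K\operatorname{tr}W_K .$$
By the minimax theorem, it suffices to find a mean-zero law on $\Omega$, depending on the multipliers, such that
$$\begin{aligned}
\mathbb E\,\Delta^\top(M_0-\kappa\operatorname{diag}M_0)\Delta&\le0,\\
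\mathbb E\,\Delta^\top M_P\Delta&\le(4/\varepsilon)\operatorname{tr}W_P,\\
\mathbb E\,\Delta^\top M\Delta&\le C\lambda\varepsilon^{-2}\log(1/\varepsilon)\,w.
\end{aligned}\tag{4}$$

**The walk.** Let $A$ be the $\sigma$-core of the current active set, and let $s=|A|$. While $s>0$, choose a nonzero $u\in\mathbb R^A$ as described below. Move by $\delta u$, where $\delta$ has mean zero and takes the two extreme values that keep the point in the cube.

Each step freezes a unit, so the walk terminates. The cores decrease. The total displacement satisfies $\mathbb E\Delta\Delta^\top=\mathbb E\sum_{\text{steps}}\delta^2uu^\top$.

Once the core has size $s$, only those $s$ coordinates ever move again. Hence, conditionally on the current state,
$$\mathbb E\sum_{\text{remaining steps}}\delta^2\|u\|^2\le s.\tag{5}$$
Group the steps by the integer $g\ge0$ with $2^g\le s<2^{g+1}$. For any nonincreasing $\omega\ge0$ determined by the history so far, (5) gives
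$$\mathbb E\sum_{\text{remaining steps}}\delta^2\|u\|^2\,\omega(\varepsilon s)\le\sum_{g\ge0}2^{g+1}\omega(\varepsilon2^g)\le\frac4\varepsilon\int_0^\infty\omega.\tag{6}$$

We restrict $u$ by homogeneous linear constraints, using two facts.

- **(a)** If a kernel $N$ on $A$ has trace at most $ts$, then at most $\varepsilon s$ constraints ensure $u^\top Nu\le(t/\varepsilon)\|u\|^2$.
- **(b)** For PSD $W$, let $\omega_W(t)$ be its $(\lfloor t\rfloor+1)$st largest eigenvalue, or zero if there is none. Then $\int_0^\infty\omega_W=\operatorname{tr}W$. For any kernel $N$, at most $\varepsilon s$ constraints ensure $u^\top N^{1/2}WN^{1/2}u\le\omega_W(\varepsilon s)\,u^\top Nu$.

For (a), make $u$ orthogonal to the top $\lfloor\varepsilon s\rfloor$ eigenvectors of $N$. For (b), make $N^{1/2}u$ orthogonal to the top $\lfloor\varepsilon s\rfloor$ eigenvectors of $W$.

**Constraints for $M_P$.** These are needed only when $\sigma>0$. Compress $I+\sigma P$ to the zero-sum subspace $Z$ of $\mathbb R^A$. Let $\Pi$ be the inverse of this compression, extended by zero on $Z^\perp$. Then $0\preceq\Pi\preceq I$, and predictability gives
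$$\Pi_{ii}=\max_{u\in Z\setminus\{0\}}\frac{u_i^2}{u^\top(I+\sigma P)u}\ge1-\varepsilon\qquad(i\in A).$$
Thus at most $2\varepsilon s$ eigenvalues of $\Pi$ are below $1/2$. Require $u$ to be orthogonal to their eigenvectors. Then $u\in Z$ and $\sigma u^\top Pu\le\|u\|^2$.

By (b), at most $\varepsilon s$ further constraints give $u^\top M_Pu\le\omega_{W_P}(\varepsilon s)\|u\|^2$. The second line of (4) now follows from (6). We have used at most $3\varepsilon s$ constraints.

**Constraints for $M$.** Diagonalize each $W_K$ and sort all their eigenvalues together. This gives
$$M=\sum_{a\ge1}w_af_af_a^\top,\qquad w_1\ge w_2\ge\cdots,\qquad\sum_aw_a=w,$$
with the list padded by zeros. The matrices $f_af_a^\top$ that come from a given $K$ sum to $K$.

For $r\ge0$, *epoch $r$* consists of the steps with $m^r\le s<m^{r+1}$. At the first step of the epoch, apply domination to the current core, obtaining $\mathcal V_r$ and $Y_r$. Throughout the epoch, split the indices into three groups.

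*Indices $a\le\varepsilon m^r$.* Impose $f_a^\top u=0$. This uses at most $\varepsilon s$ constraints, and these indices contribute nothing.

*Indices $a>m^{r+2}$.* Their part of $M$ is at most $w_{m^{r+2}}\sum_KK$. By (a), at most $\varepsilon s$ constraints bound their contribution to $u^\top Mu$ by $w_{m^{r+2}}(m/\varepsilon)\|u\|^2$. By (5), their expected cost over all epochs is at most
$$\frac1\varepsilon\sum_{r\ge0}m^{r+2}w_{m^{r+2}}\le\frac{2w}\varepsilon .$$

*Indices $\varepsilon m^r<a\le m^{r+2}$.* Impose $u\in\mathcal V_r$, which uses at most $\varepsilon m^r\le\varepsilon s$ constraints. On $\mathcal V_r$ we have $(f_a^\top u)^2\le u^\top Y_ru$. So there are vectors $\theta_a$ of norm at most one with $f_a^\top u=\theta_a^\top Y_r^{1/2}u$ on $\mathcal V_r$.

Let $W_r=\sum w_a\theta_a\theta_a^\top$, summed over this group. By (a) and (b), at most $2\varepsilon s$ further constraints bound the group's contribution by $(\lambda/\varepsilon)\,\omega_{W_r}(\varepsilon s)\|u\|^2$. By (6), its expected cost during the epoch is at most
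$$\frac{4\lambda}{\varepsilon^2}\sum_{\varepsilon m^r<a\le m^{r+2}}w_a .$$
Each index belongs to this group for at most $3+\log_2(1/\varepsilon)$ values of $r$. Summing over $r$ gives the third line of (4). The three groups use at most $5\varepsilon s$ constraints in total.

**Choice of direction.** The constraints leave a subspace of dimension at least $(1-8\varepsilon)s=s/\kappa$. Rescale the nonzero diagonal entries of $M_0$ on $A$ to one, by a diagonal congruence. The result has trace at most $s$, so it has fewer than $s/\kappa$ eigenvalues above $\kappa$.

Hence $M_0-\kappa\operatorname{diag}M_0$ cannot be positive definite on the remaining subspace. Choose a nonzero $u$ there on which this form is nonpositive. This gives the first line of (4). ∎

*Proof of Lemma 3.2.* Put $q=\lceil2/\varepsilon\rceil+1$ and $r=\varepsilon/(8\sigma)$. Suppose a closed $\rho$-ball of radius $r$ contains $q$ units of $S$. For any one of them, $i$, let $u$ be $e_i$ minus the uniform probability vector on the other $q-1$. Then $\|u\|^2\le1+\varepsilon/2$, and
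$$\sigma u^\top Pu=-\sigma\sum_{j,j'}u_ju_{j'}\rho(y_j,y_{j'})\le4\sigma r=\varepsilon/2 .$$
These $q$ units would lie in the core. So every such ball contains fewer than $q$ units of $S$.

A ball of radius $(t+1)r$ in $\mathbb R^{d+1}$ is covered by $(2t+3)^{d+1}$ balls of radius $r$. The hypothesis says that $kr^2\ge5\min\{d,\log n\}$. For every $y$, it follows that
$$\sum_{j\in S}e^{-k\rho(y,y_j)^2}\le q+\min\Big\{ne^{-kr^2},\ q\sum_{t\ge1}(2t+3)^{d+1}e^{-kr^2t^2}\Big\}\le2q .$$
Also
$$|G_k(i,j)|\le e^{-k\rho(y_i,y_j)^2}+e^{-k\rho(-y_i,y_j)^2}.$$
The absolute row sums of $G_k$ on $S$ are therefore at most $4q$, and so is its operator norm. ∎

### A.2. Missing Proofs in Section 4

We use two published inequalities.

**Choi's inequality** (Choi, 1974). If $\Phi$ is a unital positive linear map on matrices and $X\succ0$, then $\Phi(X)^{-1}\preceq\Phi(X^{-1})$.

**Dual Doob inequality** (Junge, 2002; for the constant, see Junge & Xu, 2005, Theorems 4′ and 6 and Lemma 8). Let $\mathcal E_t$ be the trace-preserving conditional expectations onto a finite nested sequence of unital $*$-subalgebras of a matrix algebra. For PSD matrices $b_t$ and $q\ge2$,
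$$\Big\|\sum_t\mathcal E_tb_t\Big\|_q\le C_0q^2\Big\|\sum_tb_t\Big\|_q .$$
Here $C_0\ge1$ is absolute, and $\|\cdot\|_q$ is the Schatten norm for the normalized trace.

The next lemma combines this inequality with a Rota-type dilation, following Ricard (2008). We include the finite-dimensional construction.

**Lemma A.1.** *Let $\Gamma$ be a real $s\times s$ kernel with unit diagonal, and let $\Phi(X)=\Gamma\circ\Gamma\circ X$. If $b_0,\dots,b_{T-1}\succeq0$ and $\sum_tb_t\preceq I$, then for $q\ge2$,*
$$\operatorname{tr}\Big[\Big(\sum_t\Phi^tb_t\Big)^q\Big]\le s\,(C_0q^2)^q .$$

*Proof.* Write $\Gamma_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^s$. Take anticommuting Hermitian unitaries $\chi_1,\dots,\chi_s$ in a matrix algebra $\mathcal C$, and put $\gamma_i=\sum_av_i(a)\chi_a$. Each $\gamma_i$ is a Hermitian unitary, and $\gamma_i\gamma_j$ has normalized trace $\Gamma_{ij}$.

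Inside $\mathbb M_s\otimes\mathcal C^{\otimes T}$, define
$$U_t=\sum_ie_ie_i^\top\otimes\gamma_i^{\otimes t}\otimes1^{\otimes(T-t)},\qquad\mathcal A_t=\mathbb M_s\otimes1^{\otimes t}\otimes\mathcal C^{\otimes(T-t)}.$$
The $U_t$ are Hermitian unitaries. Since $U_tU_{t+1}\in\mathcal A_t$ and $\mathcal A_{t+1}\subseteq\mathcal A_t$, the algebras $U_t\mathcal A_tU_t$ decrease with $t$. Their conditional expectations satisfy
$$\mathcal E_t(b\otimes1)=U_t\big((\Gamma^{\circ t}\circ b)\otimes1\big)U_t .$$
The normalized partial trace over $\mathcal C^{\otimes T}$ maps this matrix to $\Phi^tb$, and it is a contraction for $\|\cdot\|_q$. Apply the dual Doob inequality to the matrices $b_t\otimes1$. ∎

*Proof of Lemma 4.1.* Restrict all matrices to a set $A$ of size $s\ge1$. Let $\Phi$ be as in Lemma A.1, with $\Gamma=G_h$. This map is unital, positive and self-adjoint for the trace. It preserves diagonals and commutes with multiplication by diagonal matrices. Put
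$$X_t=\tfrac12(G_{2ht}+G_{2ht+1})=\Phi^tX_0,\qquad\eta=\frac\varepsilon{2T},\qquad\Lambda=\frac{2T}\eta .$$

**Truncation.** Let $N_t=\Lambda I-\Lambda^2(\Lambda I+X_t)^{-1}$. Then $0\preceq N_t\preceq X_t$ and $N_t\preceq\Lambda I$.

Each $X_t$ has at most $s/\Lambda$ eigenvalues above $\Lambda$. Let $\mathcal V'$ be the orthogonal complement of all the corresponding eigenvectors, over $t<T$. Its codimension is at most $\eta s/2$, and
$$u^\top X_tu\le2\,u^\top N_tu\qquad(u\in\mathcal V').\tag{7}$$

Choi's inequality gives $N_t\succeq\Phi N_{t-1}$. Set $g_0=N_0$ and $g_t=N_t-\Phi N_{t-1}$. Then
$$0\preceq g_t\preceq\Lambda I,\qquad N_t=\sum_{j\le t}\Phi^{t-j}g_j,\qquad\sum_{j<T}\operatorname{diag}g_j=\operatorname{diag}N_{T-1}\preceq I.\tag{8}$$

**A common upper bound.** Let $\mathcal Q$ be the set of nonnegative diagonal matrices with trace one and entries at most $2/(\eta s)$. For $Q\in\mathcal Q$, semidefinite duality gives
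$$\inf\{\operatorname{tr}QY:Y\succeq N_t\text{ for all }t\}=\max\Big\{\sum_t\operatorname{tr}N_ta_t:a_t\succeq0,\ \sum_ta_t=Q\Big\},\tag{9}$$
since the program on the left is strictly feasible.

Write $a_t=Q^{1/2}b_tQ^{1/2}$ with $b_t\succeq0$ and $\sum_tb_t\preceq I$. Put
$$H_j=\sum_{t\ge j}\Phi^{t-j}b_t,\qquad q=2\log\Lambda,\qquad\theta=eC_0q^2 .$$
We have $H_j\preceq\theta I+\theta^{1-q}H_j^q$. By (8) and Lemma A.1,
$$\sum_t\operatorname{tr}N_ta_t=\sum_j\operatorname{tr}\big(Q^{1/2}g_jQ^{1/2}H_j\big)\le\theta+T\cdot\frac{2\Lambda}{\eta s}\cdot\theta e^{-q}s=2\theta .$$
So the value in (9) is at most $2\theta$ for every $Q\in\mathcal Q$. The set $\mathcal Q$ is compact and convex. By the minimax theorem, a single $Y_0$ satisfies $Y_0\succeq N_t$ for all $t$ and $\operatorname{tr}QY_0\le3\theta$ for all $Q\in\mathcal Q$.

**Removing large diagonal entries.** Let $E=\{i:(Y_0)_{ii}>3\theta\}$. Then $|E|<\eta s/2$, since otherwise the uniform weights on $E$ would belong to $\mathcal Q$.

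Let $\mathcal V$ consist of the vectors in $\mathcal V'$ that vanish on $E$. Its codimension is at most $\eta s=\varepsilon s/(2T)$. Let $Y$ be $4Y_0$ with the rows and columns in $E$ set to zero. By (7), $Y$ dominates each $2X_t$ on $\mathcal V$, and hence each member of $\mathcal F(h,T)$. Its diagonal entries are at most $12\theta\le C\log^2(T/\varepsilon)$. ∎

*Proof of Lemma 4.2.* Assume $\|u\|=1$, and write $\psi(k)=u^\top G_ku\ge0$.

**Case $\ell=d$.** By the Funk-Hecke formula, the kernel $\langle y,y'\rangle^k$ on the unit sphere of $\mathbb R^{d+1}$ acts on spherical harmonics of degree $j$ by the scalar
$$\nu_{k,j}=\frac{c(d)\,k!}{2^k\,\big(\frac{k-j}2\big)!\;\Gamma\big(\frac{k+j+d+1}2\big)}$$
when $k-j$ is even and nonnegative, and by zero otherwise. Here $\Gamma$ is the gamma function and $c(d)>0$. When $\nu_{k,j}\ne0$,
$$\frac{\nu_{k,j}}{\nu_{k+2,j}}=\frac{(k-j+2)(k+j+d+1)}{(k+1)(k+2)}\le1+\frac d{k+1}.$$
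Thus $G_k\preceq(1+\frac d{k+1})G_{k+2}$. Iterating gives $\psi(k)\le\sqrt e\,\psi(k')$ for all $k'\in[k,k+k/d]$ with the parity of $k$.

**Case $\ell=4p^2$, where $p=\lceil\log_3n\rceil$.** Put $g_{ij}=\langle y_i,y_j\rangle$ and
$$F(t)=\sum_{i,j:\,g_{ij}\ne0}u_iu_j\operatorname{sgn}(g_{ij})^k|g_{ij}|^t .$$
This entire function agrees with $\psi$ at positive integers with the parity of $k$. It satisfies $|F(t)|\le n$ when $\operatorname{Re}t\ge0$.

Let $F_p$ be its Taylor polynomial of degree $p$ at $3k/2$. Cauchy's estimate gives $|F-F_p|\le n3^{-p}/2\le1/2$ on $[k,2k]$.

Let $H=\max_{[k,2k]}|F_p|$. Markov's polynomial inequality gives $|F_p'|\le2p^2H/k$ on this interval. So $|F_p|\ge H/2$ on some subinterval $\mathcal I$ of length $k/(4p^2)$. For $k'\in\mathcal I$ with the parity of $k$,
$$\psi(k)\le H+\tfrac12\le2|F_p(k')|+\tfrac12\le2\psi(k')+\tfrac32 .$$

**Proof of (3).** If $k\le4\ell$, then (2) gives $G_k\preceq16\ell\sqrt k\,P$. Otherwise $\mathcal I$ contains at least $k/(4\ell)$ integers with the parity of $k$. Averaging over them and using (2),
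$$\psi(k)\le\frac{8\ell}k\cdot4(2k)^{3/2}\,u^\top Pu+2\le100\,\ell\sqrt k\,u^\top Pu+2 .$$
∎

*Proof of Theorem 4.3.* First suppose $D\le\min\{d,\log n\}$. Apply Lemma 3.1 once, with $z=0$, $\sigma=0$ and the family $\mathcal F(1,D)$. This family contains $G_0,\dots,G_D$, so Lemma 4.1 gives the claim.

Otherwise use Construction 1. Let $\Sigma_j=\mathbb E\Delta_j\Delta_j^\top$. By convexity, the conditional bounds of Lemma 3.1 also hold for $\Sigma_j$. The $\Delta_j$ are martingale differences, so
$$\operatorname{Cov}(z)=\sum_j\Sigma_j\preceq\kappa\operatorname{diag}\operatorname{Cov}(z)=\kappa I .$$
By the same argument, conditionally on the history through any stage, the sum of the later increments has covariance at most $\kappa I$.

Fix $k<R^{2J}$, and choose $i\ge0$ with $R^{2i}\le\max\{k,1\}<R^{2i+2}$. We split the stages into three groups.

**Early stages, $j\ge i+2$.** If $k=0$, these contribute nothing, because each increment has coordinate sum zero. For $k\ge1$, inequality (3) and Lemma 3.1 give
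$$\operatorname{bal}\Big(\sum_{j\ge i+2}\Sigma_j,G_k\Big)\le100\,\ell R^{i+1}\sum_{j\ge i+2}\frac4{\varepsilon R^j}+2\kappa\le C .$$

**Late stages, $j\le i-2$.** These exist only if $i\ge1$. After stage $i-1$, the active set has empty $\sigma_{i-1}$-core. Moreover,
$$k\ge R^2\sigma_{i-1}^2\ge320\,\varepsilon^{-2}\sigma_{i-1}^2\min\{d,\log n\}.$$
The sum of the later increments is supported on this set and has conditional covariance at most $\kappa I$. Lemma 3.2 and convexity bound the total contribution of these stages by $C/\varepsilon$.

**The three stages with $|j-i|\le1$.** Here $k<R^{2j+4}\le h_jR^8$. If $h_j=1$, then $G_k\in\mathcal F(h_j,T)$.

If $h_j>1$, then $k\ge R^{2j-2}=R^2h_j\ge2\ell h_j$. The interval in Lemma 4.2 then has length at least $2h_j$. It therefore contains a degree $2h_jt+e$ with the parity of $k$, where $e\in\{0,1\}$ and $t\le R^8$.

In both cases, every $u$ satisfies
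$$u^\top G_ku\le2\max_{K\in\mathcal F(h_j,T)}u^\top Ku+2\|u\|^2 .$$
Substitute $u=\Sigma_j^{1/2}v$ and maximize over unit vectors $v$. Lemmas 3.1 and 4.1 give
$$\operatorname{bal}(\Sigma_j,G_k)\le C\varepsilon^{-2}\log(1/\varepsilon)\log^2(T/\varepsilon)\le C\varepsilon^{-3}L .$$

Adding the three groups gives $V_k\le C\varepsilon^{-3}L$ for all $k<R^{2J}$, with $C$ independent of $J$. The laws on $\{\pm1\}^n$ form a compact set, so a subsequence converges as $J\to\infty$. Its limit has mean zero, has covariance at most $\kappa I$, and satisfies the bound for every $k$. ∎

### A.3. Missing Proofs in Section 5

*Proof of Theorem 5.1.* Apply Theorem 4.3 with $\varepsilon=(1-\phi)/16$, so that $\kappa=2/(1+\phi)$. For every $\alpha$ in the statement,
$$\operatorname{bal}\big(\operatorname{Cov}(z),\phi I+B^{-1}K_\alpha\big)\le\frac{2\phi}{1+\phi}+\frac{\sup_{k\le D}V_k}B\le1,$$
provided the constant in $B$ is large enough. This is equivalent to the claimed matrix inequality. ∎

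*Proof of Corollary 5.2.* Put $r_i=\mu_i-f(x_i)$ and $a=\sum_k\xi^k\|A_k\|_F$. Take $\alpha_k=\xi^k\|A_k\|_F/a$, or $\alpha=0$ if $a=0$. By Cauchy-Schwarz, every $u$ satisfies
$$|\mu^\top u|\le\|r\|\|u\|+a\sum_k\alpha_k(u^\top K_ku)^{1/2}\le\|r\|\|u\|+a\,(u^\top K_\alpha u)^{1/2}.$$
A second application gives
$$(\mu^\top u)^2\le\big(\|r\|^2/\phi+Ba^2\big)\;u^\top(\phi I+B^{-1}K_\alpha)u .$$
Hence $\mu^\top(\phi I+B^{-1}K_\alpha)^{-1}\mu\le\|r\|^2/\phi+Ba^2$. Now apply Theorem 5.1. ∎

### A.4. Missing Proofs in Section 6

*Proof of Proposition 6.1.* Give half of the units the covariate $1$ and the others $1-\eta$. Let $f_i=1$ on the first half and $f_i=-1$ on the second.

With active set $A$ and pivot $p$, GSW takes a mean-zero step along the vector $u\in\mathbb R^A$ that minimizes $u^\top(\phi I+(1-\phi)K_\alpha)u$ subject to $u_p=1$. At $\eta=0$, the matrix $K_\alpha$ has constant entries. Then $u=e_p-\beta v$, where $0\le\beta<1$ and $v$ is the uniform probability vector on $A\setminus\{p\}$.

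While fewer than $n/4$ units are frozen, $|f^\top v|\le1/3$ and $\|u\|^2\le4/3$. So $(f^\top u)^2\ge\|u\|^2/3$. There are finitely many pairs $(A,p)$, and each direction is continuous in $\eta$. For small $\eta>0$, all such steps therefore satisfy $(f^\top u)^2\ge\|u\|^2/4$.

Let $z'$ be the first iterate with at least $n/4$ frozen units. Orthogonality of martingale increments gives
$$\operatorname{var}(f^\top z)\ge\tfrac14\mathbb E\|z'\|^2\ge n/16 .$$
Finally, $f_i=\lim_{k\to\infty}(2x_i^k-1)$, so $\operatorname{var}(f^\top z)\le9\sup_kV_k$. ∎

*Proof of Proposition 6.2.* For a large integer $N$ and $i,t\in[n]$, put
$$x_i=\exp\Big(-\frac{N^{2i}-N^2}{N^{2n+2}}\Big),\qquad k_t=N^{2n+1-2t}.\tag{10}$$
Then $\xi=x_1=1$. As $N\to\infty$, the matrix $X_{it}=x_i^{k_t}$ converges to the prefix matrix $\mathbf 1[i\le t]$. The singular values of the prefix matrix are
$$\frac1{2\sin\frac{(2j-1)\pi}{4n+2}}\ge\frac n{\pi j},\qquad j\in[n].$$
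For large $N$, the nuclear norm therefore satisfies $\|X\|_*\ge(n\log n)/\pi$.

The kernel $K_{k_t}$ is the outer product of column $t$ of $X$ with itself. If $K_{k_t}\preceq BQ$ for all $t$, then $X=(BQ)^{1/2}Z$ for a matrix $Z$ whose columns have norm at most one. Hence
$$\|X\|_*\le\|(BQ)^{1/2}\|_F\|Z\|_F\le n\sqrt B .$$
Comparing the two bounds proves the claim. ∎

*Proof of Proposition 6.3.* Theorem 1.4 of Franks (2018) gives, for infinitely many $n$, six orderings of $[n]$ with the following property. For every $z\in\{\pm1\}^n$, the average of $(\sum_{i\in S}z_i)^2$ over all prefixes $S$ of the six orderings is at least $c\log n$. Every design therefore has some prefix sum with variance at least $c\log n$.

Assign the values (10) to coordinate $j$ according to the $j$th ordering. For large $N$, the indicator of each nonempty prefix is within $\ell_1$-distance $1$ of a vector $(x_i(j)^k)_{i\in[n]}$. The corresponding moment has standard deviation at least $\sqrt{c\log n}-1$. This proves the claim for large $n$, after decreasing $c$. ∎
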